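\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\done}{\hfill$\square$}

\title{A One-lemma Proof of Two-stage Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval and ranking pipelines have two thresholds, and it is convenient
to calibrate both on one sample. Xu, Ying, Guo and Wei proved that their
two-stage conformal procedure controls the first risk at every sample size
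and the second risk asymptotically. Their proof combines the conformal risk
control theorem with a separate almost-sure convergence argument. We show
that no separate argument is needed. The short exchangeability proof of
conformal risk control, run with $k$ test points instead of one, bounds the
$k$-th moment of the risk. Taking $k=1$ settles the first stage, and taking
$k$ large settles the second. The proof is self-contained and uses no law
of large numbers or concentration inequality. It also gives the uniform
version of the theorem and a finite-sample bound that does not depend on
the second-stage grid.
\end{abstract}

\section{Introduction}

Many prediction systems reach their output in steps. A search engine, for
example, collects candidate documents with a cheap model and then filters
and orders them with an expensive one. Each step has its own threshold and
its own loss. For a single threshold, conformal risk control (CRC)
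\citep{crc} keeps the expected loss below a chosen level. With two
thresholds there is a new obstacle: the second loss depends on the first
threshold, which was fitted to the same calibration data.

\citet{xu} introduced a two-stage procedure, tCRC, for this situation.
Their main result is its validity (their Theorem~2, with the uniform
version in their Corollary~1). For the first stage they quote the CRC
theorem. For the second they introduce population counterparts of the
empirical thresholds, compare each threshold with its counterpart by the
strong law of large numbers, make the comparison uniform over the grid, and
pass to expectations by Fatou's lemma.

In this paper we derive both stages from one moment inequality. Its proof
follows the usual proof of the CRC theorem, which the first stage requires
in any case, except that a sum is raised to the $k$-th power. The second
stage then follows by bounding a maximum by a sum. We never estimate the
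distance between an empirical risk and its mean.

\subsection*{Related work}

\paragraph{Conformal risk control}
CRC extends conformal prediction \citep{vovk2005} to bounded monotone
losses. The case $k=1$ of our Lemma~\ref{lem} is Theorem~1 of \citet{crc}
for i.i.d.\ losses on a grid, and the comparison with a threshold that is
symmetric in calibration and test points is their idea. For non-monotone
losses on a grid of size $m$, \citet[Proposition~2]{ang2026} and
\citet[Theorem~1]{ald} bound the excess risk in finite samples. The latter
use Hoeffding's inequality and a union bound to obtain the rate
$\sqrt{\log m/n}$, and prove it sharp in their setting. Applied to the grid
of pairs, their argument gives another proof of the second-stage guarantee,
and it is the closest alternative that we know. \citet{andeol} and
\citet{joshi} obtain finite-sample control of sequential risks with
calibration rules different from tCRC.

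\paragraph{Several test points}
Writing a $k$-th power as an expected product over $k$ fresh samples is a
classical device. It underlies the moment proof of de Finetti's theorem,
and \citet{campi} use it in scenario optimization. Bounding a maximum by a
sum of $k$-th powers is equally standard. For the miscoverage loss with
continuous scores, the risk given the calibration data has a beta law
\citep{vovk2012}, which \citet{marques} derives from exchangeability over a
batch of test points. In that special case Lemma~\ref{lem} follows from the
beta moments. Our contribution is the moment bound for general bounded
monotone losses, which we have not seen stated, and its use to treat both
stages at once.

\section{Problem setup}
\label{sec:setup}

We work in the setting of \citet{xu}. Let $\Lambda,\Gamma\subset[0,1]$ be
finite sets containing $1$, and put $m=|\Lambda|$.\footnote{The condition
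$1\in\Lambda$ is implicit in \citet{xu}, since $\hl(0)$ is otherwise
undefined. Adding $1$ to $\Gamma$ changes none of their thresholds, because
$1$ is already the default value of $\hg_0$.} Let
\[
L^{(1)}_i:\Lambda\to[0,1]
\quad\text{and}\quad
L^{(2)}_i:\Lambda\times\Gamma\to[0,1],\qquad i=1,2,\ldots,
\]
be two i.i.d.\ sequences of random loss functions, which may depend on each
other. The losses are non-increasing in each argument, and
$L^{(1)}_i(1)=L^{(2)}_i(1,1)=0$. The risks are the deterministic functions
$R^{(1)}(\lambda)=\E L^{(1)}_1(\lambda)$ and
$R^{(2)}(\lambda,\gamma)=\E L^{(2)}_1(\lambda,\gamma)$.

The first $n$ losses of each sequence are used for calibration. Given
levels $\alpha_1,\alpha_2\in(\frac1{n+1},1]$, tCRC computes
\begin{align*}
\hl^{(1)}_0&=\min\Big\{\lambda\in\Lambda:
  \sum_{i=1}^n L^{(1)}_i(\lambda)\le(n+1)\alpha_1-1\Big\},\\
\hl^{(2)}_0&=\min\Big\{\lambda\in\Lambda:
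  \sum_{i=1}^n L^{(2)}_i(\lambda,1)\le(n+1)\alpha_2-1\Big\},\\
\hg_0(\lambda)&=\min\Big\{\gamma\in\Gamma:
  \sum_{i=1}^n L^{(2)}_i(\lambda,\gamma)\le(n+1)\alpha_2-1\Big\}.
\end{align*}
The first two sets contain $1$. If the third is empty, $\hg_0(\lambda)$ is
defined to be $1$. For $t\in[0,1]$ the procedure returns
\[
\hl(t)=\big\lceil t\,(\hl^{(1)}_0\vee\hl^{(2)}_0)+1-t\big\rceil_\Lambda,
\qquad \hg(t)=\hg_0(\hl(t)),
\]
where $\lceil\cdot\rceil_\Lambda$ rounds up to $\Lambda$. In particular
$\hl(t)\ge\hl^{(1)}_0\vee\hl^{(2)}_0$. The uniform guarantee concerns the
set
\[
\cR=\big\{(\hl(t),\gamma):\ t\in[0,1],\ \gamma\in\Gamma,\
\gamma\ge\hg(t)\big\}.
\]

\section{Two-stage risk control}

This section states the moment inequality, the main theorem and two
finite-sample consequences. Proofs are in the appendix, where
Sections~\ref{app:lem} and~\ref{app:thm} contain the entire proof of the
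main theorem.

\subsection{A moment inequality}

Let $\Theta$ be a finite totally ordered set with largest element
$\theta_{\max}$, and let $\alpha\in[0,1]$. Let
$L_1,L_2,\ldots:\Theta\to[0,1]$ be i.i.d.\ non-increasing random functions
with $L_i(\theta_{\max})\le\alpha$. Write $R(\theta)=\E L_1(\theta)$ and
\begin{equation}
\label{eq:hth}
\hth=\min\Big\{\theta\in\Theta:
\sum_{i=1}^n L_i(\theta)\le(n+1)\alpha-1\Big\},
\end{equation}
with $\hth=\theta_{\max}$ if the set is empty.

\begin{lemma}
\label{lem}
For every integer $k\ge1$,
\[
\E\big[R(\hth)^k\big]\le\Big(\alpha+\frac{k-1}{n+1}\Big)^k .
\]
\end{lemma}

\subsection{Expected risk control}

We apply the lemma to the first-stage loss, and to the second-stage loss at
each fixed $\lambda$. The result contains Theorem~2 and Corollary~1 of
\citet{xu}.

\begin{theorem}
\label{thm}
In the setting of Section~\ref{sec:setup}, for every integer $k\ge1$,
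\begin{equation}
\label{eq:main}
\E\sup_{(\lambda,\gamma)\in\cR}R^{(1)}(\lambda)\le\alpha_1,
\qquad
\E\sup_{(\lambda,\gamma)\in\cR}R^{(2)}(\lambda,\gamma)
\le m^{1/k}\Big(\alpha_2+\frac{k-1}{n+1}\Big).
\end{equation}
Consequently,
\begin{equation}
\label{eq:limit}
\limsup_{n\to\infty}\ \E\sup_{(\lambda,\gamma)\in\cR}
R^{(2)}(\lambda,\gamma)\le\alpha_2 .
\end{equation}
In particular, for every $t\in[0,1]$,
\[
\E R^{(1)}(\hl(t))\le\alpha_1
\quad\text{and}\quad
\limsup_{n\to\infty}\E R^{(2)}(\hl(t),\hg(t))\le\alpha_2 .
\]
\end{theorem}

\noindent
We briefly compare the available proofs. The earlier routes use
exchangeability for the first stage and a second probabilistic tool for the
second: the strong law with Fatou's lemma in \citet{xu}, or a deviation
inequality over the grid as in \citet{ald}. Chebyshev's inequality would
also serve as that tool. None of these tools replaces the exchangeability
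argument, because the first-stage bound must hold with no error term. Here
the exchangeability argument does both jobs, and the only outside fact
needed is $(\E M)^k\le\E M^k$ for $M\ge0$.

The second bound in \eqref{eq:main} cannot be replaced by $\alpha_2$. Take
$\Lambda=\Gamma=\{0,\frac14,\frac12,\frac34,1\}$, let the $U_i$ be i.i.d.\
uniform on $\Lambda\setminus\{0\}$, and set
\[
L^{(1)}_i(\lambda)=\mathbf 1\{\lambda<U_i\},\qquad
L^{(2)}_i(\lambda,\gamma)=\mathbf 1\{\lambda<U_i\text{ or }\gamma<1-U_i\}.
\]
For $n=1$ and $\alpha_1=\alpha_2=\frac23$ we get
$(\hl(1),\hg(1))=(U_1,1-U_1)$. The second-stage risk of this pair is
$\mathbb P(U_2\ne U_1\mid U_1)=\frac34>\alpha_2$.

\subsubsection{Finite-sample control of the second stage}

Choosing $k$ in \eqref{eq:main} gives a rate of the same order as in
\citet{ald}. As in their work, lowering the calibration level then gives
exact control.

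\begin{corollary}
\label{cor:rate}
Let $\varepsilon=\frac{\log m}{n+1}$ and
$r=\E\sup_{(\lambda,\gamma)\in\cR}R^{(2)}(\lambda,\gamma)$. Then
$r\le\alpha_2+2\sqrt\varepsilon$. Moreover, if $\alpha\in(0,1]$ and
$\frac1{n+1}<\alpha_2\le\alpha-2\sqrt{\alpha\varepsilon}$, then
$r\le\alpha$.
\end{corollary}

\citet{xu} obtain exact control by splitting the data (their Theorem~3 and
Corollary~2), and Lemma~\ref{lem} covers this too. Suppose that the pairs
$(L^{(1)}_i,L^{(2)}_i)$ are i.i.d.\ and that
$L^{(2)}_i(\lambda_0,1)\le\alpha_2$ for a known $\lambda_0\in\Lambda$. Fix
a partition of $\{1,\ldots,n\}$ into $\cI_1$ and $\cI_2$ with
$\alpha_1>1/(|\cI_1|+1)$. Define $\tl_0$ like $\hl^{(1)}_0$ but from
$\cI_1$ alone, and $\tg_0$ like $\hg_0$ but from $\cI_2$ alone, replacing
$n$ by the size of the part. Put
\[
\tl(t)=\big\lceil t\,(\tl_0\vee\lambda_0)+1-t\big\rceil_\Lambda,
\qquad \tg(t)=\tg_0(\tl(t)).
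\]

\begin{corollary}
\label{cor:split}
For every $t\in[0,1]$,
\[
\E R^{(1)}(\tl(t))\le\alpha_1
\quad\text{and}\quad
\E R^{(2)}(\tl(t),\tg(t))\le\alpha_2 .
\]
The same bounds hold for the expected suprema of the two risks over all
pairs with $\lambda\ge\tl(1)$ and $\gamma\ge\tg(1)$.
\end{corollary}

\section{Application to ranked retrieval}

In the application of \citet{xu}, each loss is a weighted fraction of the
relevant documents missing from a prediction set. The sets grow with
$\lambda$ and $\gamma$, so the losses are monotone. The final pair is the
member of $\cR$ with the smallest average set size. Since \eqref{eq:main}
bounds a supremum over $\cR$, it covers this data-dependent choice.

Their grids have $m=51$ points. For illustration, take $n=10{,}000$
calibration queries and a target ranking risk $\alpha=0.1$. Then
$2\sqrt{\alpha\varepsilon}<0.013$. By Corollary~\ref{cor:rate}, running
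tCRC with $\alpha_2=0.087$ meets the target, without splitting the data or
knowing $\lambda_0$.

\section{Conclusion \& Discussion}

Both guarantees of two-stage conformal risk control follow from one
exchangeability argument with several test points. We close with two
remarks on its scope.

\paragraph{Role of monotonicity}
Monotonicity of $L^{(2)}_i$ in $\lambda$ is used only to check that the set
defining $\hg_0(\lambda)$ is non-empty for the pairs in $\cR$. Monotonicity
in $\gamma$ is essential to our argument, and it is the reason that
$|\Gamma|$ does not appear in \eqref{eq:main}. For losses that are monotone
in neither argument, the method of \citet{ald} applies and ours does not.

\paragraph{More than two stages}
Suppose that the loss at stage $j$ depends on $\theta_1,\ldots,\theta_j$,
taken from grids of sizes $m_1,\ldots,m_j$, and is non-increasing in
$\theta_j$. Consider the largest stage-$j$ risk among parameter vectors
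whose total calibration loss at that stage is at most $(n+1)\alpha_j-1$.
The argument of Section~\ref{app:thm}, with
$(\theta_1,\ldots,\theta_{j-1})$ in place of $\lambda$, bounds its
expectation by
$(m_1\cdots m_{j-1})^{1/k}\big(\alpha_j+\frac{k-1}{n+1}\big)$.

\newpage
\appendix

\begin{center}
\Large Technical Appendix
\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}
\label{app:lem}

Put $b=(n+1)\alpha+k-1$ and define
\[
\theta^*=\min\Big\{\theta\in\Theta:\sum_{i=1}^{n+k}L_i(\theta)\le b\Big\}.
\]
This set contains $\theta_{\max}$, because $(n+k)\alpha\le b$. It also
contains the set in \eqref{eq:hth}, because the $k$ extra losses add at
most $k$. Hence $\theta^*\le\hth$.

Since $\theta^*$ is a symmetric function of $L_1,\ldots,L_{n+k}$, the
non-negative variables $L_i(\theta^*)$, $i\le n+k$, are exchangeable.
Therefore
\[
b^k\ \ge\ \E\Big[\Big(\sum_{i=1}^{n+k}L_i(\theta^*)\Big)^{k}\Big]
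\ \stackrel{(i)}{\ge}\ (n+1)^k\,\E\prod_{j=1}^k L_{n+j}(\theta^*)
\ \stackrel{(ii)}{\ge}\ (n+1)^k\,\E\big[R(\hth)^k\big].
\]
For $(i)$, expand the power and keep only the terms with $k$ distinct
indices. There are $(n+1)\cdots(n+k)\ge(n+1)^k$ of them, all with the same
expectation. For $(ii)$, use $L_{n+j}(\theta^*)\ge L_{n+j}(\hth)$, and note
that given $L_1,\ldots,L_n$ the $k$ variables $L_{n+j}(\hth)$ are
independent with mean $R(\hth)$. Dividing by $(n+1)^k$ proves the lemma.
\done

\subsection{Proof of Theorem~\ref{thm}}
\label{app:thm}

For the first stage, every $(\lambda,\gamma)\in\cR$ has
$\lambda\ge\hl^{(1)}_0$, so $R^{(1)}(\lambda)\le R^{(1)}(\hl^{(1)}_0)$. By
Lemma~\ref{lem} with $k=1$, the right side has expectation at most
$\alpha_1$.

For the second stage, append to $\Gamma$ a largest point $\infty$ with
$L^{(2)}_i(\lambda,\infty)=0$. For each fixed $\lambda\in\Lambda$,
Lemma~\ref{lem} then applies to the losses $L^{(2)}_i(\lambda,\cdot)$ at
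level $\alpha_2$. Let $\hth_\lambda$ be the corresponding threshold
\eqref{eq:hth}. If $(\lambda,\gamma)\in\cR$, then $\lambda\ge\hl^{(2)}_0$,
so the set defining $\hg_0(\lambda)$ contains $1$, and therefore
$\hth_\lambda=\hg_0(\lambda)\le\gamma$. Thus
$M=\sup_{(\lambda,\gamma)\in\cR}R^{(2)}(\lambda,\gamma)$ is at most
$\max_{\lambda\in\Lambda}R^{(2)}(\lambda,\hth_\lambda)$, and
\[
(\E M)^k\ \le\ \E M^k\ \le\
\sum_{\lambda\in\Lambda}\E\big[R^{(2)}(\lambda,\hth_\lambda)^k\big]
\ \le\ m\Big(\alpha_2+\frac{k-1}{n+1}\Big)^k .
\]
This proves \eqref{eq:main}. Letting $n\to\infty$ and then $k\to\infty$ in
\eqref{eq:main} gives \eqref{eq:limit}. The last assertion holds because
$(\hl(t),\hg(t))\in\cR$. \done

\subsection{Proof of Corollary~\ref{cor:rate}}

If $m=1$, take $k=1$ in \eqref{eq:main}. Otherwise, for $x>0$ take
$k=\lceil(\log m)/x\rceil$. Then $m^{-1/k}\ge e^{-x}\ge1-x$ and
$\frac{k-1}{n+1}\le\varepsilon/x$, so \eqref{eq:main} yields
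\[
(1-x)\,r\le\alpha_2+\varepsilon/x .
\]
Since $r\le1$, the choice $x=\sqrt\varepsilon$ gives the first claim. For
the second, choose $x=\sqrt{\varepsilon/\alpha}$, which is less than
$\frac12$ because $\alpha-2\sqrt{\alpha\varepsilon}>0$. The right side is
then at most $\alpha-\sqrt{\alpha\varepsilon}=(1-x)\alpha$, so
$r\le\alpha$. \done

\subsection{Proof of Corollary~\ref{cor:split}}

Since $\tl(t)\ge\tl_0$, the first bound follows from Lemma~\ref{lem} with
$k=1$, applied to $\cI_1$. Now condition on the losses indexed by $\cI_1$.
Then $\tl(t)$ is a constant, and it is at least $\lambda_0$. So the
functions $L^{(2)}_i(\tl(t),\cdot)$, $i\notin\cI_1$, are i.i.d.,
non-increasing, and at most $\alpha_2$ at $\gamma=1$. Lemma~\ref{lem} with
$\Theta=\Gamma$ and $k=1$ bounds the conditional expectation of
$R^{(2)}(\tl(t),\tg(t))$ by $\alpha_2$, which gives the second bound. By
monotonicity, both suprema are attained at $(\tl(1),\tg(1))$, so the
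uniform statement is the case $t=1$. \done

\end{document}
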